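# The Price of Confidence in Probabilistically Exact Convexification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattahi and Gómez convexify banded quadratic optimization with indicators from the inside. Their formulation is exact with probability $1-\delta$ and has size polynomial in the dimension $n$ and in $1/\delta$. We ask how the size must depend on $\delta$, and whether the formulation can be a valid relaxation. For fixed bandwidth and bounded spectrum, we construct a second-order cone relaxation of almost linear size $n\exp(O(\sqrt{\log(n/\delta)}))$ that, for Gaussian data, is exact along the entire regularization path with probability $1-\delta$. This dependence on $\delta$ is optimal among inner and outer semidefinite formulations, already at bandwidth two. For Cauchy data, the optimal dependence is a power of $1/\delta$. Passing to relaxations is essential: at bandwidth four, an inner convexification that is exact with probability $1/2$ can require size $\exp(n^{\Omega(1)})$.

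## 1 Introduction

For a positive definite matrix $Q\in\mathbb R^{n\times n}$, consider the problem
$$\min_{(t,x,z)\in\mathcal P}\ t+\alpha^\top x+\beta^\top z,\tag{1}$$
$$\mathcal P:=\{(t,x,z)\in\mathbb R_+\times\mathbb R^n\times\{0,1\}^n:\ t\ge x^\top Qx,\ x\circ(\mathbf 1-z)=0\}.$$
In sparse inference for time series, $Q$ is banded and encodes the model, while $\alpha$ carries the observations. The penalty $\beta$ is tuned, typically along the *regularization path* $\{\theta\mathbf 1:\theta\ge0\}$. One therefore wants a single convex formulation that serves many pairs $(\alpha,\beta)$.

For tridiagonal $Q$, the set $\operatorname{conv}(\mathcal P)$ has a formulation of quadratic size [7, 9]. At bandwidth two, (1) is NP-hard (see [6, §1]). Fattahi and Gómez [6] get around this by discarding supports that are unlikely to be optimal for random $\alpha$. For bandwidth $b\ge2$, the convex hull of what remains has size $O(n\log(n/\delta)(n/\delta)^{\gamma_b})$ and preserves the optimal value with probability $1-\delta$.

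This raises two questions. First, does confidence $1-\delta$ really cost a power of $1/\delta$? Second, an inner set gives no lower bound on (1), so solving over it does not reveal when it has failed. Can a set that *contains* $\mathcal P$ be exact with high probability? We answer both. Proofs are in the appendix.

## 2 Probabilistically Exact Outer Convexification

Write $h_{\mathcal C}(\alpha,\beta)$ for the infimum of the objective of (1) over a set $\mathcal C$. Given a probability measure $\mu$ on $\mathbb R^n$ and a set $\Gamma\subseteq\mathbb R^n$, consider the condition
$$\mathbb P_{\alpha\sim\mu}\big(h_{\mathcal C}(\alpha,\beta)=h_{\mathcal P}(\alpha,\beta)\text{ for all }\beta\in\Gamma\big)\ge1-\delta.\tag{2}$$

**Definition 1 (Inner and outer convexification).** Let $\mathcal C$ be a convex set satisfying (2). Following [6], it is a *$(\mu,\Gamma,\delta)$-probabilistically exact inner convexification* if $\mathcal C=\operatorname{conv}(\mathcal X)$ for a nonempty closed set $\mathcal X\subseteq\mathcal P$ that is upward-closed in $t$. We call it an *outer* one if $\mathcal C\supseteq\mathcal P$.

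In both cases, $\mathcal C$ contains an optimal solution of (1) whenever $h_{\mathcal C}=h_{\mathcal P}$. For inner sets this follows from closedness and coercivity.

The *size* of a second-order cone programming (SOCP) formulation counts its variables, linear constraints and total cone dimension. The *semidefinite size* of a convex set is the least order of a linear matrix inequality whose solution set projects onto it. An SOCP formulation of size $s$ gives semidefinite size $O(s)$.

## 3 Application to Banded Structures

Call $Q$ *$b$-banded* if $Q_{ij}=0$ for $|i-j|>b$. Intervals $[i:j]$ are always intersected with $[n]$.

**Assumption 1 (Bounded spectrum and bounded densities).**

- $Q$ is $b$-banded and $\lambda_{\min}I\preceq Q\preceq\lambda_{\max}I$.
- $\Gamma$ lies in an affine subspace of dimension $d$.
- There is $\phi\ge1$ such that, for every $T\subseteq[n]$, the law of $\alpha_T$ given the other coordinates has density at most $\phi^{|T|}$.

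The last condition holds if $\alpha$ is an arbitrary signal plus independent noise whose coordinates are independent with densities at most $\phi$. The regularization path has $d=1$. In the upper bound and its proof, all constants depend only on $b,d,\lambda_{\min},\lambda_{\max}$.

**Theorem 1 (Almost linear outer convexification).** *Under Assumption 1, let $\delta\in(0,1]$, and let $R\ge1$ satisfy $\mathbb P(\|\alpha\|_\infty>R)\le\delta/2$. Then $\mathcal P$ has a $(\mu,\Gamma,\delta)$-probabilistically exact outer convexification with an SOCP formulation of size at most*
$$n\,(\phi R)^C\exp\!\big(C\sqrt{\log(2n/\delta)}\big).$$
*With probability at least $1-\delta$, for all $\beta\in\Gamma$, the $z$-part of each of its optimal solutions is a convex combination of optimal supports of (1).*

For standard Gaussian or Laplace data one can take $R=O(\log(2n/\delta))$. The size is then $n^{1+o(1)}$ for every $\delta\ge n^{-O(1)}$.

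**Theorem 2 (Lower bounds).** *Let $\mu$ have i.i.d. coordinates with a fixed density. Put*

1. *$\Lambda=\min\{n,\sqrt{\log(1/\delta)}\}$ if the density is bounded away from zero on bounded intervals; or*
2. *$\Lambda=\min\{n,\log(1/\delta)\}$ if the density at $u$ is at least $c(1+|u|)^{-q}$ for some $c,q>0$.*

*For all sufficiently large $\Lambda$, there are a $2$-banded $Q$ with spectrum in $[1/5,3]$ and a vector $\beta\in[1,\infty)^n$ such that every $(\mu,\{\beta\},\delta)$-probabilistically exact convexification, inner or outer, has semidefinite size $\exp(\Omega(\Lambda))$.*

For fixed $b\ge2$ and $d$, and spectrum in $[1/5,3]$, the two theorems determine the worst-case size of the smallest outer convexification. For Cauchy data we use $R=O(n/\delta)$.

| Data | Range of $\delta$ | Optimal size |
|---|---|---|
| standard Gaussian | $\log^2n\le\log(1/\delta)\le n^2$ | $\exp\big(\Theta(\sqrt{\log(1/\delta)})\big)$ |
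| standard Cauchy | $\log n\le\log(1/\delta)\le n$ | $(1/\delta)^{\Theta(1)}$ |

Theorem 1 has no inner counterpart, even with polynomial size.

**Theorem 3 (Inner versus outer).** *Let $\mu$ be standard Gaussian. For infinitely many $n$, there are a $4$-banded $Q$ with spectrum in $[1/5,3]$ and a vector $\beta\in\{0,1\}^n$ such that every $(\mu,\{\beta\},1/2)$-probabilistically exact inner convexification has semidefinite size $\exp(\Omega(n^{1/6}))$.*

**Comparison with existing results.** For light tails, Theorem 1 replaces the factor $(n/\delta)^{\gamma_b}$ of [6] by a subpolynomial one. The hypotheses are not nested. We need densities and a family $\Gamma$ of fixed dimension, whereas [6] allows atoms and $\Gamma=[\beta_0,\infty)^n$. We do not need independence, mass near zero, or a lower bound $\beta_0$, so optimal supports may be dense. The Cauchy instances of Theorem 2 satisfy the hypotheses of [6], so a power of $1/\delta$ is unavoidable there. Theorem 3 shows that allowing some unpenalized coordinates destroys the polynomial bound of [6].

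The approximation schemes in [3, 4, 7] allow an additive error. The exact algorithm in [2] has a running time governed by a margin of the given instance, and does not produce a data-independent formulation. Our lower bounds are reductions to a theorem of Pelleriti and Pokutta [12], which builds on [8].

Our constants are large. We do not know whether the factor $\exp(O(\sqrt{\log n}))$ is necessary for constant $\delta$.

### 3.1 Key Idea: Hashed Decision Diagrams

For a support $z\in\{0,1\}^n$, let $g(z)$ be the optimal value of (1) with $z$ fixed, and let $x(z)$ be the minimizer. Put
$$g^\star=\min_zg(z),\qquad \mathcal N_\varepsilon=\{z:g(z)\le g^\star+\varepsilon\}.$$

The gap between the two best supports vanishes at every breakpoint of the regularization path, so we cannot rely on it. We use instead that *many* near-ties are very unlikely. On a short interval, the probability of having more than $4^r$ supports within $2^{-Cr}$ of optimality is $2^{-\Omega(r^2)}$. So $O(r)$ hash bits tell the near-optimal supports apart, and the other supports need only be evaluated to accuracy $2^{-O(r)}$. This leads to $r\approx\sqrt{\log(n/\delta)}$.

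**Definition 2 (Probes and their diagram).** A *probe* is a pair $(I,u)$, where $I\subseteq[n]$ is an interval and $u\in\mathbb F_2^n$. Given a list of probes and $0\le k\le n$, the *state* $v_k(z)$ records $k$ and, for each probe with $k,k+1\in I$, the two parities
$$\sum_{i\in I,\,i\le k}u_iz_i,\qquad\sum_{i\in I,\,i>k}u_iz_i.$$
The *diagram* has the states as nodes. Its $k$th layer $\mathcal A_k$ consists of the arcs from $v_{k-1}(z)$ to $v_k(z)$ with label $z_k$, as $z$ ranges over $\{0,1\}^n$.

This is a variant of the syndrome trellis of a linear code [15].

Let $J_k=[k:k+b]$. Write $Q=\sum_kQ_k$, where $Q_k$ is supported on $J_k\times J_k$ and is at least $\lambda_0I$ there, with $\lambda_0=\lambda_{\min}/(2b+2)$. To obtain this, take the Cholesky factorization of $Q-\frac12\lambda_{\min}I$ and share each remaining diagonal entry equally among the windows that contain it.

Give each arc $e\in\mathcal A_k$, with label $z^e$, variables $f_e,t_e\ge0$ and $x^e\in\mathbb R^{J_k}$. Impose, for all $k$,
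$$\begin{aligned}
&f\text{ is a unit source–sink flow},\\
&(x^e)^\top Q_kx^e\le t_ef_e,\qquad (1-z^e)\,x^e_k=0&&(e\in\mathcal A_k),\\
&\textstyle\sum_{e\text{ into }v}x^e_i=\sum_{e\text{ out of }v}x^e_i&&(v\text{ a state at }k,\ i\in J_k\cap J_{k+1}),\\
&\textstyle x_k=\sum_{\mathcal A_k}x^e_k,\quad z_k=\sum_{\mathcal A_k}z^ef_e,\quad t_k\ge\sum_{\mathcal A_k}t_e,\quad t\ge\sum_kt_k.
\end{aligned}\tag{3}$$
This is the shortest-path relaxation of Marcucci et al. [10], applied to our diagram.

**Lemma 1 (Validity and lower bound).** *The source–sink paths correspond bijectively to the supports, and the projection of (3) contains $\mathcal P$. Assign a support $\zeta_v$ to every node $v$, and let*
$$\operatorname{Err}(z)=\sum_{k=1}^{n-1}\max_{|i-k|\le b}\big|x_i(z)-x_i(\zeta_{v_k(z)})\big|^2.$$
*If the flow of a feasible point decomposes into paths with weights $w_z$, then its objective value is at least $\sum_zw_z\,(g(z)-C_0\operatorname{Err}(z))$, for a constant $C_0$.*

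**Lemma 2 (Locality).** *There is a constant $\rho\in(0,1)$ such that, if $\|\alpha\|_\infty\le R$, then $\|x(z)\|_\infty\le CR$ for all $z$, and $|x_i(z)-x_i(z')|\le CR\rho^\ell$ whenever $z$ and $z'$ agree on $[i-\ell:i+\ell]$.*

### 3.2 Counting Near-Optimal Supports

The next lemma is an analogue of the winner-gap bounds for linear objectives [1, 14]. Those bounds do not apply here, because $\beta$ is deterministic and $g$ is not linear in $\alpha$. No bandedness is needed.

**Lemma 3 (Few near-optimal supports).** *Consider (1) in dimension $m$, under the spectral and density conditions of Assumption 1. For all $\beta\in\mathbb R^m$, $\varepsilon\in(0,1]$, $R\ge1$ and integers $r\ge1$,*
$$\mathbb P\big(\|\alpha\|_\infty\le R,\ |\mathcal N_\varepsilon|>4^r\big)\le\big(Cm^4\phi R\,\varepsilon^{1/4}\big)^r.$$

For an interval $I$, let $\mathcal N^I_\varepsilon(\gamma,\beta)$ be the set of $\varepsilon$-optimal supports of the *local problem* with data $(Q_{I,I},\alpha_I+\gamma,\beta_I)$. Call $\gamma$ *admissible* if it is supported on the first $b$ and last $b$ indices of $I$ and $\|\gamma\|_\infty\le CR$. By Lemma 2, this constant can be chosen so that every boundary term $2Q_{I,I^c}x(z)_{I^c}$ is admissible when $\|\alpha\|_\infty\le R$.

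With $C_1$ a sufficiently large constant, set
$$d'=2b+d,\qquad r=\Big\lceil\sqrt{2\log_2(16n/\delta)}\Big\rceil+46d',\qquad U_m=C_12^rm\phi R,\qquad\varepsilon_m=U_m^{-20}.$$

**Lemma 4 (Uniformity over boundary terms and penalties).** *Let $|I|\le m$. There is a deterministic list of at most $U_m^{23d'}$ pairs $(\gamma',\beta')$ with the following properties.*

1. *If $\|\alpha\|_\infty\le R$, $\gamma$ is admissible and $\beta\in\Gamma$, then $\mathcal N^I_{\varepsilon_m}(\gamma,\beta)$ lies in one of the listed sets $\mathcal N^I_{3\varepsilon_m}(\gamma',\beta')$.*
2. *The probability that $\|\alpha\|_\infty\le R$ and some listed set has more than $4^r$ elements is at most $\delta/(16n)$.*

### 3.3 Compact SOCP Relaxation

With $C_2$ a sufficiently large constant, set
$$L=\lceil C_2\log U_n\rceil,\qquad m=\min\{3L,n\},\qquad\ell=\lceil C_2\log U_m\rceil,$$
$$q=\big\lceil2\log_2(4^rU_m^{23d'})\big\rceil,\qquad M=\big\lceil\log_2\big(4(n+U_n^{23d'})/\delta\big)\big\rceil.$$
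Split $[n]$ into consecutive blocks $B_1,\dots,B_J$ of length $L$, the last possibly shorter. Let $I_j=B_{j-1}\cup B_j\cup B_{j+1}$, with missing blocks empty. Draw independent uniform matrices $H^1,\dots,H^M\in\mathbb F_2^{q\times n}$.

Each $\nu=(\nu_0,\dots,\nu_J)\in[M]^{J+1}$ defines a diagram with three kinds of probes:

- **Short probes:** $([i-\ell:i+\ell+1],e_i)$ for $i\in[n]$.
- **Local probes:** $(I_j,u)$ for each $j$ and each row $u$ of $H^{\nu_j}$.
- **Global probes:** $([n],u)$ for each row $u$ of $H^{\nu_0}$.

Layer $k$ depends only on $\nu_0$ and on the at most three $\nu_j$ with $k\in I_j$. Impose (3) for all $\nu$ at once. Use the same layer-$k$ variables whenever these indices agree, and the same $t_k$ throughout. Let $\mathcal R$ be the projection onto $(t,x,z)$. Every constraint involves the arcs of at most two consecutive layers, so each group of constraints has at most $M^5$ versions.

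For given $\alpha$, let $\mathcal G_j$ be the union of the sets $\mathcal N^{I_j}_{\varepsilon_m}(\gamma,\beta)$ over all admissible $\gamma$ and all $\beta\in\Gamma$.

**Lemma 5 (Injective hashes give exactness).** *Let $\|\alpha\|_\infty\le R$ and $\beta\in\Gamma$. Suppose that, for some $\nu$, the matrix $H^{\nu_0}$ is injective on $\mathcal N_{\varepsilon_n}$ and, for every $j$, the submatrix of $H^{\nu_j}$ with columns $I_j$ is injective on $\mathcal G_j$. Then $h_{\mathcal R}(\alpha,\beta)=g^\star$, and the $z$-part of every minimizer over $\mathcal R$ is a convex combination of optimal supports.*

Theorem 1 follows from Lemmas 4 and 5 (Appendix A.6).

### 3.4 Lower Bounds

We use the following special case of [12, Main Theorem 2], with $\Delta=1/4$ and $\eta=1/8$ in its notation.

**Fact (Pelleriti and Pokutta).** *For every sufficiently large multiple $m$ of a certain constant, there are a matrix $A$ over $\mathbb F_2$ and a coset $\mathcal U$ of its image with the following properties. The matrix has $m$ rows, at most $3m$ columns, and three ones in each row. The Hamming distance $d_H(u,Ay)$ exceeds $m/4$ for all $u\in\mathcal U$ and all $y$. Suppose a spectrahedron contains points $P_y$ and admits affine functions $F_u$, $u\in\mathcal U$, that are at least $m/8$ on it and satisfy $F_u(P_y)=d_H(u,Ay)$. Then its order is $\exp(\Omega(m))$.*

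**Lemma 6 (Hard projections).** *Let $\mathcal K\subseteq[0,1]^m$ be convex and contain $Ay$ for at least a third of all $y$. If $\|u-v\|_1\ge m/8$ for all $u\in\mathcal U$ and $v\in\mathcal K$, then $\mathcal K$ has semidefinite size $\exp(\Omega(m))$.*

The next step is the usual aggregation into one knapsack equation, as in [12, 13].

**Lemma 7 (Knapsack encoding).** *There are $N\in[4m,10m]$, distinct vectors $s^y\in\{0,1\}^N$, weights $\omega\in[1,2]^N$ and $\omega_0\in[0,2N]$ with the following properties. The coordinates form pairs, each of which sums to one in every $s^y$. A fixed block $v(s)$ of $m$ coordinates satisfies $v(s^y)=Ay$. Finally, $\omega^\top s^y=\omega_0$ for all $y$, and $|\omega^\top s-\omega_0|\ge4^{-N}$ for every other binary $s$.*

It remains to simulate a dense rank-one term within a band. We use *switch* variables $\xi_1,\dots,\xi_N$ and a *bus* of auxiliary variables $p_0,\dots,p_N$. Define $E$ by $(Ep)_0=p_0$ and $(Ep)_i=p_i-p_{i-1}/2$. Its singular values lie in $[1/2,3/2]$.

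**Lemma 8 (Rank-one terms within a band).** *For every $N$, every $a\in\mathbb R^N$ and either sign, there is a matrix $G$ with first row $a^\top$ and $\|G\|\le2^{N+1}\|a\|_\infty$ such that the only mixed terms of*
$$\|Ep-G\xi\|^2\pm(a^\top\xi)^2$$
*are $p_{i-1}p_i$, $p_{i-1}\xi_i$ and $\xi_ip_i$.*

These lemmas explain the two rates. A hard instance needs $N$ switches tuned to relative precision $2^{-O(N)}$. Gaussian data achieve this with probability $2^{-O(N^2)}$. With heavy tails, one observation of size $2^{O(N)}$ on the bus drives all the switches, and the probability is $2^{-O(N)}$.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Along any path, the left parity of a probe $(I,u)$ starts from zero at the left end of $I$ and changes by $u_kz^e$ in layer $k$. The right parity does the same from the right end. Hence the labels of a path determine its nodes, which gives the bijection.

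To lift $(t,x,z)\in\mathcal P$, set $t_k=x^\top Q_kx$. On the path of $z$ set $f_e=1$, $x^e=x_{J_k}$ and $t_e=t_k$. Set all other arc variables to zero.

For the lower bound, let $\pi_k(z)$ be the vector $-2\sum_{j\le k}Q_jx(z)$ with its entries outside $[k+1:k+b]$ set to zero. Thus $\pi_0=\pi_n=0$. For a node $v$ at position $k$, put $\pi_v=\pi_k(\zeta_v)$. For an arc $e\in\mathcal A_k$ from $v$ to $v'$, put
$$c_e=\min\big\{\xi^\top Q_k\xi+\alpha_k\xi_k+\beta_kz^e+(\pi_{v'}-\pi_v)^\top\xi:\ \xi\in\mathbb R^{J_k},\ (1-z^e)\xi_k=0\big\}.$$
The conservation equations give $\sum_e(\pi_{v'}-\pi_v)^\top x^e=0$. Add this sum to the objective and take $\xi=x^e/f_e$ on each arc with $f_e>0$; on the other arcs, $x^e=0$. This shows that the objective is at least $\sum_ef_ec_e$. It remains to bound $\sum c_e$ along the path of a support $z$.

Let $x=x(z)$, and substitute $\xi=x_{J_k}+\Delta$ in layer $k$. The terms free of $\Delta$ sum to $g(z)$, because the multipliers telescope. The vector
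$$2Q_kx+\alpha_ke_k+\pi_k(z)-\pi_{k-1}(z)$$
vanishes in the coordinates $i>k$. Its $k$th coordinate is $(2Qx+\alpha)_k$, which is zero if $z_k=1$. If $z_k=0$, then $\Delta_k=0$.

Put $\theta_k=\pi_{v_k(z)}-\pi_k(z)$. The remaining terms of layer $k$ are therefore
$$\Delta^\top Q_k\Delta+(\theta_k-\theta_{k-1})^\top\Delta\ \ge\ -\|\theta_k-\theta_{k-1}\|^2/(4\lambda_0).$$
Their sum is at least $-\sum_k\|\theta_k\|^2/\lambda_0$. The matrix $\sum_{j\le k}Q_j$ is $b$-banded and has norm at most $\lambda_{\max}$, so $\sum_k\|\theta_k\|^2\le C\operatorname{Err}(z)$. ∎

### A.2 Proof of Lemma 2

For every $S\subseteq[n]$ and $i,j\in S$, we have $|(Q_{S,S}^{-1})_{ij}|\le C\rho^{|i-j|}$; see [5] and [2, Lemma 5]. This gives $\|x(z)\|_\infty\le CR$.

Let $W=[i-\ell:i+\ell]$, let $S$ be the common support in $W$, and let $\Delta=x(z)-x(z')$. Then $\Delta$ vanishes on $W\setminus S$, and $(Q\Delta)_S=0$. Hence $\Delta_S=-Q_{S,S}^{-1}Q_{S,W^c}\Delta_{W^c}$. The vector $Q_{S,W^c}\Delta_{W^c}$ has at most $2b$ nonzero entries. Each is $O(R)$ and lies at distance at least $\ell-b$ from $i$. ∎

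### A.3 Proof of Lemma 3

We may assume $r\le m$. Put $\theta=\varepsilon^{1/4}$, $\kappa=\lambda_{\max}/\lambda_{\min}$ and $w(z)=2Qx(z)+\alpha$. Then $x_i(z)=0$ if $z_i=0$, and $w_i(z)=0$ if $z_i=1$.

**A splitting tree.** Starting from $\mathcal N_\varepsilon$, we split every set $S$ of supports for which $x(S)$ has diameter $D>\theta$. Choose $z,z'\in S$ attaining $D$, with corresponding vectors $x,w,x',w'$. Then
$$2\lambda_{\min}D^2\le(x-x')^\top(w-w')=-\sum_i(x_iw_i'+x_i'w_i).$$
For each $i$, at most one of the two products is nonzero. After possibly swapping $z$ and $z'$, some $i$ therefore has $z_i=1$, $z_i'=0$ and $|x_iw_i'|\ge2\lambda_{\min}D^2/m$.

Moreover, $|x_i|=|x_i-x'_i|\le D$ and $|w_i'|=|w_i'-w_i|\le2\lambda_{\max}D$. It follows that
$$|x_i|\ge\frac{D}{\kappa m},\qquad\frac{|w_i'|}{2\lambda_{\max}}\ge\frac D{\kappa m}.$$
Split $S$ according to coordinate $i$. The minimizers of the two parts lie in the hyperplanes $\{\xi:\xi_i=0\}$ and $\{\xi:(2Q\xi+\alpha)_i=0\}$. Thus, for either part $S'$, some point of $x(S)$ is at distance at least $\theta/(\kappa m)$ from the affine hull of $x(S')$.

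If $|\mathcal N_\varepsilon|>4^r$, the tree has a node at depth $r$ or a leaf with more than $2^r$ elements. We bound the probability of each event.

**A node at depth $r$.** Along its branch we obtain $r+1$ points of $x(\mathcal N_\varepsilon)$ that span a simplex of volume at least $(\theta/(\kappa m))^r/r!$. By the Cauchy–Binet formula, its projection onto some set $T$ of $r$ coordinates has volume at least $V=(\theta/(\kappa m^2))^r$.

Fix $T$, and condition on the coordinates of $\alpha$ outside $T$, all at most $R$ in absolute value. For $\alpha_T=u\in[-R,R]^T$, let $K(u)$ be the convex hull of the projection of $x(\mathcal N_\varepsilon)$ onto $T$. Every $v\in K(u)$ satisfies
$$g^\star(u')\le g^\star(u)+\varepsilon+v^\top(u'-u)\quad\text{for all }u'.$$
Adding two such inequalities gives $(v-v')^\top(u-u')\le2\varepsilon$ for $v\in K(u)$ and $v'\in K(u')$. In particular, $u-v=u'-v'$ implies $\|v-v'\|^2\le2\varepsilon$.

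As in Minty's parametrization [11], apply the volume-preserving map $(u,v)\mapsto(u-v,v)$ to the semialgebraic set $\{(u,v):v\in K(u)\}$. Since $\|x(z)\|\le\sqrt mR/(2\lambda_{\min})$, the image lies over a cube of side $C\sqrt mR$. Its fibers have diameter at most $\sqrt{2\varepsilon}$. Therefore
$$\int_{[-R,R]^T}\operatorname{vol}K(u)\,du\le(C\sqrt mR\,\theta^2)^r.$$
By the density bound and Markov's inequality, the event $\operatorname{vol}K(\alpha_T)\ge V$ has probability at most $(Cm^{5/2}\phi R\theta)^r$. There are at most $m^r$ sets $T$.

**A large leaf.** Some set $T$ of $r$ coordinates consists of coordinates that are nonconstant on the leaf. The minimizers of the leaf have diameter at most $\theta$, so $|x_i(z)|\le\theta$ for all its members $z$ and all $i\in T$.

Removing a set $F$ from a support, and zeroing those entries of its minimizer $x$, changes the objective by $x_F^\top Q_{F,F}x_F-\sum_{i\in F}\beta_i$. Applying this with $F=\{i\}$ to a member containing $i\in T$ gives $\beta_i\le\varepsilon+\lambda_{\max}\theta^2$. Adding $i$ to a member that omits it gives $\beta_i\ge-\varepsilon$. Hence $|\beta_i|\le C\theta^2$ on $T$, and removing all of $T$ from a member costs at most $Cr\theta^2$.

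Let $\hat z$ be the lexicographically first best support among those that vanish on $T$. Then $g(\hat z)\le g^\star+Cr\theta^2$. Adding $i\in T$ to $\hat z$ and optimizing $x_i$ alone changes the objective by $\beta_i-w_i(\hat z)^2/(4Q_{ii})$. Therefore
$$|\alpha_i+2(Qx(\hat z))_i|\le C\sqrt r\,\theta\qquad\text{for all }i\in T.$$
For fixed $T$, the vector $x(\hat z)$ does not depend on $\alpha_T$. This event thus has probability at most $(C\phi\sqrt r\theta)^r$. A union bound over $T$ completes the proof. ∎

### A.4 Proof of Lemma 4

Write $\varepsilon=\varepsilon_m$ and $U=U_m$. For every support, the continuous part of the local optimal value lies in $[1-B,0]$, for some $B=O(mR^2)$. So $\beta_i>B$ forces $z_i=0$ in every $\varepsilon$-optimal support, and $\beta_i<-B$ forces $z_i=1$.

Consider the $O(m^3R^2/\varepsilon)$ hyperplanes $\beta_i=j\varepsilon/m$, for $i\in I$ and integers $|j|\le\lceil Bm/\varepsilon\rceil$. They cut the affine hull of $\Gamma$ into at most $U^{23d}$ relatively open faces. Choose one $\beta'$ in each face.

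Suppose $\beta$ and $\beta'$ lie in the same face. In each coordinate, either they differ by at most $\varepsilon/m$ or they force the same value. Comparing an $\varepsilon$-optimal support for $\beta$ with an optimal support for $\beta'$ gives $\mathcal N^I_\varepsilon(\gamma,\beta)\subseteq\mathcal N^I_{2\varepsilon}(\gamma,\beta')$.

The value of each support is $O(\sqrt mR)$-Lipschitz in $\gamma$. So there is a grid of at most $U^{46b}$ admissible vectors $\gamma'$ such that rounding $\gamma$ to the grid changes all values by at most $\varepsilon/2$. This proves the first claim.

The density condition is preserved by marginals and translations. By Lemma 3, each listed set is too large with probability at most $(Cm^4\phi R\,U^{-5})^r\le U^{-r}$. Since $r\ge46d'$, the total is at most $U^{-r/2}\le2^{-r^2/2}\le\delta/(16n)$. ∎

### A.5 Proof of Lemma 5

Call $j$ *bad* for $z$ if $z_{I_j}\notin\mathcal G_j$, and let $k(z)$ be the number of bad indices. For a bad $j$, freeze $x(z)$ and $z$ outside $I_j$. What remains is a local problem with admissible $\gamma$, so reoptimizing it gains more than $\varepsilon_m$. Since $\varepsilon_n\le\varepsilon_m$, members of $\mathcal N_{\varepsilon_n}$ have no bad index.

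Intervals whose indices agree modulo $4$ are separated by at least $L\ge b$ coordinates. They can be reoptimized simultaneously, and the gains add. Hence
$$g(z)-g^\star\ge\varepsilon_mk(z)/4.\tag{4}$$

Work in the diagram of $\nu$. For a node $v$ at a position in $B_j$, choose $\zeta_v$ among the supports whose path visits $v$. Take a member of $\mathcal N_{\varepsilon_n}$ if there is one. Failing that, take a support for which $j$ is not bad. Failing that, take any.

If $z\in\mathcal N_{\varepsilon_n}$, then $\zeta_v=z$ at every interior node of its path, because the state reveals $H^{\nu_0}z$. Hence $\operatorname{Err}(z)=0$.

Now let $z\notin\mathcal N_{\varepsilon_n}$, and let $v=v_i(z)$ with $i\in B_j$ and $i<n$. The short probes ensure that $\zeta_v$ and $z$ agree on $[i-\ell:i+\ell]$. If $j$ is not bad for $z$, it is not bad for $\zeta_v$ either. The local probes then force agreement on $I_j\supseteq[i-L:i+L]$. By Lemma 2, the choice of $C_2$, and (4),
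$$C_0\operatorname{Err}(z)\le CR^2\big(n\rho^{2L}+k(z)\,m\rho^{2\ell}\big)\le\frac{\varepsilon_n}4+\frac{\varepsilon_mk(z)}{16}\le\frac{g(z)-g^\star}2.$$

By Lemma 1, every feasible point has objective value at least $g^\star+\frac12\sum_zw_z(g(z)-g^\star)$, and its $z$-part is $\sum_zw_zz$. The lift in A.1 respects the sharing of variables, so $\mathcal R\supseteq\mathcal P$. Both claims follow. ∎

### A.6 Proof of Theorem 1

Apply Lemma 4 to each $I_j$ with parameter $m$, and to $[n]$ with parameter $n$. With probability at least $1-\delta/2-\delta/8$, we have $\|\alpha\|_\infty\le R$ and all listed sets have at most $4^r$ elements. In that case $|\mathcal G_j|\le4^rU_m^{23d'}$ for all $j$. Moreover, for every $\beta\in\Gamma$, the set $\mathcal N_{\varepsilon_n}$ lies in one of the listed sets for $[n]$.

Fix such an $\alpha$. We need an injective hash for each of at most $n+U_n^{23d'}$ sets, each of size at most $2^{q/2}$. Two distinct vectors collide under a uniform matrix with probability $2^{-q}$. So one matrix is injective on a given set with probability at least $1/2$. By the choice of $M$, every set has an injective matrix with probability at least $1-\delta/4$. Lemma 5 then applies to all $\beta\in\Gamma$.

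The failure probability over $\alpha$ and the matrices jointly is below $\delta$. Hence some fixed choice of the matrices fails with probability below $\delta$ over $\alpha$.

Each coordinate lies in at most $2\ell+2+4q$ probe intervals. The size is therefore $nM^52^{O(\ell+q)}=nM^5U_m^{O(1)}$. Both $L$ and $M$ are $O(r^2+\log(\phi R))$, so the size is $n(2^r\phi R)^{O(1)}$. ∎

### A.7 Proofs of Lemmas 6–8

*Lemma 6.* Reflecting the cube in the coordinates where $Ay_0$ equals one maps $Ay$ to $A(y+y_0)$. It also preserves $\mathcal U$ and $\ell_1$-distances. Since $2^{3m}(2/3)^{6m}<1$, some $6m$ such reflections of $\mathcal K$ together contain every $Ay$.

Let $s$ be the semidefinite size of $\mathcal K$. Homogenize the formulation of the $j$th reflection with a weight $\lambda_j$. Add the constraints $0\le v^j\le\lambda_j\mathbf 1$, $\sum_j\lambda_j=1$ and $v=\sum_jv^j$. This represents the convex hull of the union with order $O(m(s+m))$. On the cube, $F_u(v)=\|u-v\|_1$ is affine, so the Fact applies. ∎

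*Lemma 7.* Take as coordinates the bits of $y$, two further vectors $v,v'\in\{0,1\}^m$, and a partner for each of these bits, written with a bar. Require that each bit and its partner sum to one. For each row $j$, require
$$\sum_{i:A_{ji}=1}y_i+\bar v_j+2\bar v_j'=3.$$
For each $y$ there is exactly one binary solution $s^y$, and it has $v=Ay$.

There are at most $N$ equations. Their coefficients lie in $\{0,1,2\}$, and their residuals at binary points lie in $[-3,3]$. Multiply the $j$th equation by $4^{-j}$ and add them all to $\mathbf 1^\top s=N/2$. This gives $\omega^\top s=\omega_0$. Its residual is a multiple of $4^{-N}$. By successive reduction modulo $4$, it vanishes only if all the original residuals vanish. ∎

*Lemma 8.* Index the rows of $G$ by $0,\dots,N$, and let its $i$th column be
$$G_i=a_i\Big(1,2,\dots,2^{i-1},\ -2^{-i}\big(\tfrac{4^i-1}3\pm1\big),\ 0,\dots,0\Big)^\top.$$
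For $i<j$ we have $G_i^\top G_j=\mp a_ia_j$, so the terms $\xi_i\xi_j$ cancel. Since $\sum_{j<i}2^j(Ep)_j=2^{i-1}p_{i-1}$, the product $G_i^\top Ep$ involves only $p_{i-1}$ and $p_i$. Finally, $\|G_i\|^2\le\frac43\,4^ia_i^2$ gives the norm bound. ∎

### A.8 Proof of Theorem 2

**The instance.** Take $N,\omega,\omega_0$ from Lemma 7, with $N$ large. Let $\tau=2^{-10N}$ and $a_i=\sqrt{\omega_i}$. Apply Lemma 8 to $\tau a$ with the plus sign. For $x=(p_0,\xi_1,p_1,\dots,\xi_N,p_N)$, define
$$x^\top Qx=\|Ep-G\xi\|^2+\|\xi\|^2+\tau^2(a^\top\xi)^2.$$
This matrix is $2$-banded and has spectrum in $[1/5,3]$. Write $s$ for the switch indicators.

In case 1 put $\sigma=2$ and $\varrho=0$. In case 2 put $\sigma=\tau^{-3}$ and $\varrho=\sigma/\tau$. Let $\varepsilon=\sigma^2\tau^3$ and $\bar e=10\cdot\mathbf 1+\varrho e_0$. Give the bus variables penalty $1$, and give switch $i$ penalty $\sigma^2\omega_i(1-2\tau^2\omega_0)\ge1$. Define nominal data by
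$$(\alpha^0)^\top x=-2\bar e^\top(Ep-G\xi)-2\sigma a^\top\xi.$$
The coefficient of $\xi_i$ is $20\cdot\mathbf 1^\top G_i+2(\varrho\tau-\sigma)a_i$. Thus all entries of $\alpha^0$ are $O(1)$, except that of $p_0$ in case 2, which is $O(\tau^{-4})$.

For $c\in\{0,1\}^N$, add $\varepsilon c_i/(\sigma a_i)$ to the entry of each switch $i$. Let $\mathcal B_c$ be the $\ell_\infty$-ball of radius $10^{-3}\varepsilon/\sigma$ around the result. In case 1, $\mu(\mathcal B_c)\ge2^{-O(N^2)}$. In case 2 we have $\varepsilon/\sigma=1$, so $\mu(\mathcal B_c)\ge2^{-O(N)}$. We can therefore choose $N=\Theta(\Lambda)$ with $2N+1\le n$ and $\mu(\mathcal B_c)>\delta$ for all $c$.

Pad the instance to dimension $n$ with an identity block and unit penalties. Let $\mathcal C$ be a convexification. Fix the padded data so that the conditional probability of exactness is at least $1-\delta$. The padding then adds only a constant to optimal values, and we suppress it. Each $\mathcal B_c$ contains a data vector at which $\mathcal C$ is exact.

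**The objective on a box.** Define the affine functions
$$\xi'=\xi-\sigma a\circ s,\qquad\Delta=(Ep-G\xi-\bar e,\ \xi'),\qquad\Phi=t+(\alpha^0)^\top x+\beta^\top z-K.$$
Consider points of $\mathcal P$ with $t=x^\top Qx$ and all bus indicators equal to one. For a suitable constant $K$, completing squares at such points gives
$$\Phi=\|\Delta\|^2+\tau^2(a^\top\xi')^2+2\sigma\tau^2(\omega^\top s)(a^\top\xi')+\sigma^2\tau^2(\omega^\top s-\omega_0)^2.\tag{5}$$
For $\alpha\in\mathcal B_c$, express $(\alpha-\alpha^0)^\top x$ in terms of $s$ and $\Delta$. This gives an identity, valid for all $(t,x,z)$:
$$t+\alpha^\top x+\beta^\top z=K_\alpha+\Phi+\varepsilon\tilde c^\top s+\lambda^\top\Delta,\qquad\|\tilde c-c\|_\infty\le\tfrac1{500},\quad\|\lambda\|_\infty\le\tfrac{2\varepsilon}\sigma.\tag{6}$$

Fix $s$ and keep the bus on. In (5) and (6), the part quadratic in $\Delta$ is at least $\|\Delta\|^2$, and the linear part has norm at most $N^2\sigma\tau^2$. So the minimizer has $\|\Delta\|\le N^2\sigma\tau^2$. As $N\to\infty$, the minimum is
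$$K_\alpha+\sigma^2\tau^2(\omega^\top s-\omega_0)^2+\varepsilon\tilde c^\top s+o(\varepsilon).\tag{7}$$

At this minimizer $\|p-E^{-1}\bar e\|\le\sigma\sqrt\tau$, while $(E^{-1}\bar e)_j\ge10+2^{-N}\varrho$. Hence $p_j\ge9$ for all $j$. By strong convexity, turning off $k$ bus variables costs at least $81k/5$ and saves only $k$. So the bus is on in every optimal solution.

If $s$ is not one of the $s^y$, the second term of (7) is at least $2^{6N}\varepsilon$. So every optimal $s$ is some $s^y$.

**A hard section.** Intersect $\mathcal C$ with the $O(N)$ linear constraints
$$\Phi\le\varepsilon,\qquad\|\Delta\|_\infty\le\sigma\tau,\qquad s\in[0,1]^N,\qquad\text{partners sum to one}.$$
Let $\mathcal K$ be the projection of this section onto $v(s)$.

First take $c=\mathbf 1-s^y$. For $y'\ne y$,
$$\tilde c^\top(s^{y'}-s^y)\ge\big(\tfrac12-\tfrac1{500}\big)\|s^{y'}-s^y\|_1.$$
By (7), the optimal solution for any $\alpha\in\mathcal B_c$ is unique and has $s=s^y$. By (5), it satisfies the added constraints. For some $\alpha\in\mathcal B_c$ it lies in $\mathcal C$. Hence $Ay\in\mathcal K$.

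Next, for $u\in\mathcal U$, choose $c\in\{0,1\}^N$ such that $c^\top s=\|u-v(s)\|_1$ whenever $s\in[0,1]^N$ and partners sum to one. Take $\alpha\in\mathcal B_c$ at which $\mathcal C$ is exact. By (7), the objective on $\mathcal C$ is at least
$$K_\alpha+\varepsilon\big(m/4-N/500-o(1)\big).$$
By (6), on the section it is at most
$$K_\alpha+\varepsilon\big(1+c^\top s+N/500+o(1)\big).$$
Since $N\le10m$, we obtain $\|u-v\|_1\ge m/8$ on $\mathcal K$. Lemma 6 now gives size $\exp(\Omega(N))$. ∎

### A.9 Proof of Theorem 3

An inner set inherits every inequality valid for $\mathcal P$. So it suffices to find the points of a hard section among the optimal solutions for typical data.

**The instance.** Take $N,\omega,\omega_0$ from Lemma 7, with $N$ large. Let $k=5N$, and let $n'$ be a large constant multiple of $N^4$. For each *slot* $(i,j)$, with $i\in[N]$ and $0\le j<k$, create $n'$ switches of weight $2^{-j}$. Order the switches by slot. Let $a$ be the weight vector, and let $a^i$ be its restriction to the switches of *group* $i$, those in the slots $(i,\cdot)$.

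Start from $\|\xi\|^2$ and add the following forms from Lemma 8, each with its own bus:

- the form for $\tau^{3/2}a$ with the plus sign;
- for each group $i$, the form for $\tau a^i$ with the minus sign, on the switches of that group.

Begin the ordering with the initial variables of the main bus and of the first group's bus. After each switch, place its group-bus variable and then its main-bus variable. At a group boundary, follow these with the initial variable of the next group's bus. The resulting matrix is $4$-banded and has order $n=\Theta(N^6)$.

Set $\beta=0$ on the buses and $\beta=1$ on the switches. We take $\tau$ sufficiently small in terms of $n$; the constants in $O(\tau^j)$ may depend on $n$ only. The spectrum then lies in $[1/5,3]$.

Let $\mathcal C=\operatorname{conv}(\mathcal X)$ be an inner convexification. Fix bus data, bounded by $n$, for which the conditional probability of exactness is at least $0.49$. Minimizing out the buses leaves, up to a constant, the switch objective
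$$\xi^\top\tilde Q\xi-2\chi^\top\xi+\mathbf 1^\top z,\qquad\tilde Q=I-\tau^2\sum_ia^i(a^i)^\top+\tau^3aa^\top.$$
Here $z$ denotes the switch indicators, and $-2\chi$ is the switch data shifted by a fixed vector of size $O(\tau)$.

Call $\chi$ *good* if $\mathcal C$ is exact at it, $\|\chi\|_\infty\le n$, and the unique optimal switch support is $\{l:|\chi_l|>1\}$. For small $\tau$, a vector with i.i.d. $N(0,1/4)$ entries is good with probability at least $0.45$.

**Planting.** In each slot, designate one switch uniformly at random. Give the other switches independent $N(0,1/4)$ values. Give the designated switch two values:

- an *off-value*, drawn from $N(0,1/4)$ conditioned on $[-\frac12,\frac12]$;
- an *on-value* $X_{ij}$, drawn from $N(0,1/4)$ conditioned on $[r_{ij}-4,r_{ij}-3]$, where $r_{i0}=6\omega_i$ and $r_{i,j+1}=2(r_{ij}-X_{ij})$.

By induction, $r_{ij}\in[6,12]$ and $X_{ij}\in[2,9]$. Telescoping gives
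$$\bar W_i:=\sum_j2^{-j}X_{ij}=6\omega_i-2^{-k}r_{ik}.\tag{8}$$
Let $\chi^y$ use the on-values in the groups with $s^y_i=1$ and the off-values in the other groups. Let $\bar\chi$ use all the on-values.

Fix $y$, and condition on all earlier slots. Relative to the i.i.d. law, the values of $\chi^y$ in the next slot have density
$$\frac1{\pi n'}\sum_{l=1}^{n'}\mathbf 1[\chi_l\in Y],$$
where $Y$ is an interval whose probability $\pi$ is at least an absolute constant. This density has variance at most $1/(\pi n')$. Coupling slot by slot shows that $\chi^y$ is within total variation distance $O(Nk/\sqrt{n'})\le0.01$ of the i.i.d. law.

By averaging, we can fix an outcome of the planting for which $\chi^y$ is good for at least a third of all $y$. For each such $y$, the set $\mathcal X$ contains an optimal solution $P_y$. These points agree on all nondesignated indicators. Let $\mathcal F$ be the face of $\operatorname{conv}(\mathcal P)$ obtained by fixing those indicators to their common values.

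**A hard section.** Let $\bar\alpha$ be the data corresponding to $\bar\chi$. At a point of $\mathcal P$ with switch support $S$, the function $t+\bar\alpha^\top x$ is at least a fixed constant plus
$$-\bar\chi_S^\top\tilde Q_{S,S}^{-1}\bar\chi_S=-\sum_l\bar\chi_l^2z_l+(\bar\chi\circ z)^\top(\tilde Q-I)(\bar\chi\circ z)+O(\tau^4).$$
Equality holds at each $P_y$, because $\chi^y$ and $\bar\chi$ agree on its support.

Let $z_{ij}$ be the designated indicators, and let $W_i=\sum_j2^{-j}X_{ij}z_{ij}$. On $\mathcal F$, the product $(a^i)^\top(\bar\chi\circ z)$ equals $W_i$ plus a constant. Subtract a suitable affine function of $z$ from $t+\bar\alpha^\top x$ and divide by $\tau^3$. This gives an affine function $\Phi$ such that
$$\Phi\ge\frac1\tau\sum_iW_i(\bar W_i-W_i)+\Big(\sum_iW_i-6\omega_0\Big)^2-O(\tau)\qquad\text{on }\mathcal P\cap\mathcal F,$$
with equality up to $O(\tau)$ at each $P_y$.

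Call a point of $\mathcal P\cap\mathcal F$ *regular* if, for some $y$, it has $z_{ij}=s^y_i$ for all $i,j$. If some group has only part of its designated switches on, the first term is at least $4^{-k}/\tau$. Otherwise, (8) and Lemma 7 control the second term. For small $\tau$ we obtain:

- $\Phi\ge16^{-N}$ at points that are not regular;
- $\Phi\ge-32^{-N}$ at regular points;
- $\Phi(P_y)\le32^{-N}$.

Hence every point of $\mathcal C\cap\mathcal F\cap\{\Phi\le32^{-N}\}$ is a convex combination of points of $\mathcal P\cap\mathcal F$ in which the regular points have weight at least $1-2^{1-N}\ge1/2$.

Put $s_i=z_{i0}$, and let $\mathcal K$ be the projection of this section onto $v(s)$. It contains $Ay$ for at least a third of all $y$. For $u\in\mathcal U$, the affine function $\|u-v\|_1$ is nonnegative on the cube and exceeds $m/4$ at regular points, so it is at least $m/8$ on $\mathcal K$. By Lemma 6, $\mathcal C$ has semidefinite size $\exp(\Omega(N))=\exp(\Omega(n^{1/6}))$. ∎
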